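\documentclass[10pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\X}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathfrak{I}}
\newcommand{\Sk}{\mathfrak{S}}
\newcommand{\Md}{\mathcal{M}}
\newcommand{\Mc}{\mathfrak{M}}
\newcommand{\D}{\mathfrak{D}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Hilbert space embeddings of interaction measures under minimal integrability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guella's Kernel Mean Embedding Theorem expresses the double integral of a positive definite independent kernel of order $k$ (PDI$_k$ kernel) as an inner product of kernel means. It requires integrability over all partitions of all subsets of the variables, and a common bound on the marginals of the two measures. We remove both requirements. For the same kernels and all $2\le k\le n$, the identity holds whenever its two sides are defined, that is, whenever the double integral converges absolutely and the kernel means exist as Bochner integrals for every base point. The embedding is defined on a single vector space, described by a moment of order $1/2$. For $k=2$, and for radial kernels of any order, absolute convergence of the energy alone makes it a squared norm. We also prove Guella's conjecture that these kernels are sums of squares with nonnegative coefficients, and find the best constants comparing them with their restrictions to $k$ variables.
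\end{abstract}

\tableofcontents

\section{Introduction}

Distance covariance \citep{SRB,Lyons}, the Hilbert--Schmidt Independence Criterion \citep{Gretton} and distance multivariance \citep{BKS} measure dependence by integrating a kernel twice against a signed measure. They are useful because this double integral, the \emph{energy} of the measure, is the squared norm of a vector in a Hilbert space \citep{SSGF}.

A common framework for these methods was built by \citet{G22,G24a,G24b}. Let $\Mc_k(\X_n)$ be the space of signed measures on $\X_n=X_1\times\dots\times X_n$ whose marginals in fewer than $k$ variables vanish. It contains $P-\bigtimes_iP_i$ when $k=2$, the Lancaster and Streitberg interactions when $k=n$, and in general the interactions of the symmetric partition lattices of order $k$ \citep{G26}. A kernel $\I$ is PDI$_k$ if $(-1)^k\I$ gives nonnegative energy to the finitely supported elements of $\Mc_k(\X_n)$. Each base point $z\in\X_n$ then determines a positive definite kernel $K^z$, with kernel means $K^z_\mu$. The main result of \citet[Theorems 24 and 39]{G24b} is that, for a continuous, complete $n$-symmetric PDI$_k$ kernel vanishing on the extended diagonal,
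\begin{equation}\label{objective}
(-1)^k\int_{\X_n}\int_{\X_n}\I(x,y)\,d\mu(x)\,d\nu(y)=\ip{K^z_\mu}{K^z_\nu}
\end{equation}
for every base point $z$, under two restrictions on $\mu,\nu\in\Mc_k(\X_n)$. First, $\I$ has to be \emph{fully integrable by partitions} (FIP): it must stay integrable when any set of variables is frozen and the others are made independent along any partition. Second, $\mu$ and $\nu$ have to be \emph{marginally delimited} by one FIP probability. The second restriction is there because the FIP condition need not be preserved by sums of measures.

We show that neither restriction is needed. The kernel mean $K^z_\mu$ exists as a Bochner integral for every $z$ exactly when
\begin{equation}\label{half}
\int_{\X_n}\sqrt{\I(x,z)}\,d|\mu|(x)<\infty\qquad\text{for every }z\in\X_n,
\end{equation}
and this condition defines a vector space. Our main result, Theorem \ref{main}, states that Equation \eqref{objective} holds for every pair of measures in this space with $\I\in L^1(|\mu|\times|\nu|)$. Thus the only hypothesis left is that the two sides exist.

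The difficulty is the following. The kernel $K^z-(-1)^k\I$ is a sum of terms, each depending on fewer than $k$ coordinates of $x$ or of $y$. The FIP condition makes every term integrable, and then every term has integral zero. Under our hypotheses only their sum is integrable (Example \ref{lacunary}). In general this is not enough, since the expectation of an integrable sum of three random variables is not determined by their individual laws \citep{Simons}. We integrate one coordinate at a time instead, and at each step we use the symmetry of the kernel to prove that the terms to be cancelled are integrable.

The closest earlier results are the two theorems just cited and, for $n=k=2$, \citet[Theorem 3.8]{G22}, which also assumes integrability against a product of measures dominating the marginals. In order $1$, the roles of half moments for kernel means and of first moments for the energy distance are known from \citet{SSGF}. Optimal moment conditions for distance covariance were studied by \citet{Janson}, and the characteristic property of unbounded positive definite kernels by \citet{CKS}.

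The paper is organized as follows. Section \ref{prelim} recalls the objects of \citet{G24b} in the form in which we use them.

In Section \ref{geometry} we write $\I(x,y)$ as a sum of squared norms with positive coefficients (Theorem \ref{squares}), and deduce that
\begin{equation}\label{twosidedintro}
B_{n,k}\sum_{|F|=k}\I_F\ \le\ \I\ \le\ \sum_{|F|=k}\I_F,\qquad B_{n,k}=\frac{k}{2^k}\int_{-1}^1(1+v)^{k-1}v^{n-k}\,dv>0,
\end{equation}
for $2\le k\le n$, where $\I_F$ is the restriction of $\I$ to the variables in $F$. Both constants are optimal. A nonnegative sum of squares and a lower bound of this type were obtained for $n-k\le2$, and conjectured in general, by \citet[Section 4 and Appendix B]{G24b}. The lower bound is used in the proof of the main theorem.

In Section \ref{embedding} we prove the main theorem. Subsection \ref{restrictions} shows that even Equation \eqref{half} can be dropped, if one is content with almost every base point, in three situations: for $k=2$, for measures equivalent to a product measure, and for radial kernels. In particular, $\I\in L^1(P\times P)$ is the only condition needed to embed $P-\bigtimes_iP_i$.

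Section \ref{discussion} records what is left open, and Appendix \ref{reduction} contains a measure theoretic reduction. Table \ref{notation} collects the notation.

\section{Preliminaries and Notation}\label{prelim}

Unless stated otherwise, $X_1,\dots,X_n$ are nonempty Hausdorff spaces. We write $[n]=\{1,\dots,n\}$, and $C$ denotes a constant that depends only on $n$ and $k$.

\begin{table}[!htbp]
\centering
\caption{Main symbols}\label{notation}
\begin{tabular}{lp{9.5cm}}
\textbf{Symbol}&\textbf{Meaning and location}\\
$\Md_k$, $\Mc_k$&Finitely supported and Radon measures of order $k$ (Subsection \ref{measures}).\\
$d_F[x,z]$, $\mu_k^n[x,z]$&Differences of point masses (Equation \eqref{differences}).\\
$\Hs$, $\Phi$&Hilbert space and feature map of $\I$ (Equation \eqref{feature}).\\
$K^z$, $K^z_\mu$&Positive definite kernel and kernel mean at $z$ (Equation \eqref{mean}).\\
$\I_F$, $\Sk$&Restrictions of $\I$, and their sum over $|F|=k$ (Equation \eqref{restr}).\\
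$\D_k[\I]$&Domain of the embedding (Theorem \ref{main}).
\end{tabular}
\end{table}

\subsection{Measures with vanishing marginals}\label{measures}

Let $\Mc(\X_n)$ be the space of finite signed Radon measures and $\Md(\X_n)$ the subspace of finitely supported ones. The subspaces $\Mc_k(\X_n)$ and $\Md_k(\X_n)$ consist of the measures whose marginal on $\X_F=\prod_{i\in F}X_i$ is zero whenever $|F|<k$. For the sake of an induction we allow all integers $n,k\ge0$. Thus $\X_0$ is a point, $k=0$ imposes no restriction, and $k>n$ leaves only the zero measure. If $\mu\in\Mc_k(\X_n)$ and $f$ is a scalar or Hilbert space valued function, then
\begin{equation}\label{cancel}
\int f\,d\mu=0\quad\text{if $f$ is $|\mu|$-integrable and depends on fewer than $k$ coordinates.}
\end{equation}

For $x,z\in\X_n$ and $F\subset[n]$, the point $(x_F,z_{F^c})$ agrees with $x$ on $F$ and with $z$ elsewhere. These points form the cube $\Box(x,z)=\prod_i\{x_i,z_i\}$. Put
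\begin{equation}\label{differences}
d_F[x,z]=\bigtimes_{i\in F}(\delta_{x_i}-\delta_{z_i})\times\bigtimes_{i\notin F}\delta_{z_i},\qquad
\mu_k^n[x,z]=\sum_{|F|\ge k}d_F[x,z].
\end{equation}
The second measure is the one with the same name in \citet[Lemma 34]{G24b}. We have $\delta_x=\sum_Fd_F[x,z]$ and $d_F[x,z]\in\Md_{|F|}(\X_n)$. Hence the linear map $R_z$ defined by $R_z\delta_x=\mu_k^n[x,z]$ takes $\Md(\X_n)$ into $\Md_k(\X_n)$. By Equation \eqref{cancel}, it is the identity on $\Md_k(\X_n)$.

\subsection{Positive definite independent kernels}\label{kernels}

For a kernel $\I$ and $\xi,\eta\in\Md(\X_n)$ we write $\I(\xi,\eta)=\iint\I\,d\xi\,d\eta$. The next definition gives a name to the standing assumptions of \citet[Theorems 24 and 39]{G24b}, other than continuity.

\begin{definition}\label{admissible}
A kernel $\I:\X_n\times\X_n\to\R$ is \emph{admissible of order $k$} if it has the following properties.
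\begin{enumerate}
\item[(a)] ($n$-symmetry) For each $i$, the value $\I(x,y)$ is unchanged when $x_i$ and $y_i$ are exchanged.
\item[(b)] (Complete symmetry) If $x_i=y_i$, then $\I(x,y)$ does not depend on this common coordinate.
\item[(c)] (Extended diagonal) $\I(x,y)=0$ if $x$ and $y$ differ in fewer than $k$ coordinates.
\item[(d)] (PDI$_k$) $(-1)^k\I(\xi,\xi)\ge0$ for all $\xi\in\Md_k(\X_n)$.
\end{enumerate}
\end{definition}

For $k=n$, property (b) follows from (c). Admissible kernels of order $0$ are positive definite, and those of order $1$ are conditionally negative definite (CND). For $\xi,\eta\in\Md(\X_{n-1})$, $\alpha,\beta\in\Md(X_n)$ and $s,t\in X_n$, properties (a) and (b) give
\begin{gather}
\I(\xi\times\alpha,\eta\times\beta)=\I(\xi\times\beta,\eta\times\alpha),\label{swap}\\
\I\big(\xi\times(\delta_s-\delta_t),\ \eta\times(\delta_s+\delta_t)\big)=0,\label{orth}
\end{gather}
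and likewise in any other coordinate.

By (d), there are a Hilbert space $\Hs$ and a linear map $\Phi:\Md_k(\X_n)\to\Hs$ with dense range such that
\begin{equation}\label{feature}
\ip{\Phi(\xi)}{\Phi(\eta)}=(-1)^k\I(\xi,\eta).
\end{equation}
For a base point $z$, define
\begin{equation}\label{mean}
K^z(x,y)=\ip{\Phi(\mu_k^n[x,z])}{\Phi(\mu_k^n[y,z])},\qquad K^z_\mu=\int_{\X_n}\Phi(\mu_k^n[x,z])\,d\mu(x).
\end{equation}
The kernel $K^z$ is called $K^{\I}$ in \citet[Lemma 33]{G24b}. As the measures $\mu_k^n[x,z]$ span $\Md_k(\X_n)$, the space $\Hs$ is a copy of the reproducing kernel Hilbert space of $K^z$, for every $z$. We say that $K^z_\mu$ \emph{exists} if the integral is a Bochner integral. For continuous $\I$ and Radon $\mu$ this is the usual condition $\sqrt{K^z(x,x)}\in L^1(|\mu|)$. When both means exist, $\ip{K^z_\mu}{K^z_\nu}=\iint K^z\,d\mu\,d\nu$.

Finally, put
\begin{equation}\label{restr}
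\I_F(x,y)=\I\big((x_F,y_{F^c}),y\big),\qquad \Sk=\sum_{|F|=k}\I_F.
\end{equation}
The kernel $\I_F$ is symmetric and depends only on $x_F$ and $y_F$. If $|F|=k$ and $p\in\X_{F^c}$, then
\begin{equation}\label{face}
\Big\|\Phi\Big(\bigtimes_{i\in F}(\delta_{x_i}-\delta_{y_i})\times\delta_p\Big)\Big\|^2=2^k\,\I_F(x,y).
\end{equation}
Indeed, by (c) only the $2^k$ ordered pairs of opposite vertices contribute to the double sum, each with the sign $(-1)^k$. In particular, every term of $\Sk$ is nonnegative.

\section{PDI$_k$ kernels as sums of squares}\label{geometry}

In this section we compare $\I$, $\Sk$ and the diagonal of $K^z$. No topology is involved. As in \citet[Appendix B]{G24b}, we restrict the kernel to a cube. In place of the permutation invariant measures used there, we take the Walsh characters, the standard basis for Fourier analysis on the cube \citep{ODonnell}. The coefficients that arise are the integers
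\[
\psi_k(m)=\sum_{j\ge k}\binom mj(-2)^{j-k},
\]
which vanish for $m<k$.

\begin{lemma}\label{psi}
For $m\ge k\ge0$ we have $|\psi_k(m)|\le\binom mk$. If $k\ge2$, then $\psi_k(m)/\binom mk$ equals the number $B_{m,k}$ of Equation \eqref{twosidedintro}, and it is positive and nonincreasing in $m\ge k$.
\end{lemma}

\begin{proof}
We have $\psi_0(m)=(-1)^m$. For $k\ge1$, Taylor's formula for $(1-2\theta)^m$ on $[0,1]$ gives
\[
\frac{\psi_k(m)}{\binom mk}=k\int_0^1(1-\theta)^{k-1}(1-2\theta)^{m-k}\,d\theta=\frac k{2^k}\int_{-1}^1(1+v)^{k-1}v^{m-k}\,dv.
\]
The middle expression has modulus at most $1$. Let $k\ge2$. The last integrand is a polynomial with nonnegative coefficients that contains an even power of $v$, so its integral is positive. Moreover,
\[
B_{m,k}-B_{m+1,k}=\frac k{2^k}\int_{-1}^1(1-v^2)(1+v)^{k-2}v^{m-k}\,dv\ge0,
\]
because $\int_{-1}^1(1-v^2)v^j\,dv\ge0$ for every integer $j\ge0$.
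\end{proof}

\begin{theorem}\label{squares}
Let $\I$ be admissible of order $k$ and let $x,y\in\X_n$. For $T\subset[n]$ put
\[
\chi_T=2^{-n}\bigtimes_{i\in T}(\delta_{x_i}-\delta_{y_i})\times\bigtimes_{i\notin T}(\delta_{x_i}+\delta_{y_i})\in\Md_{|T|}(\X_n).
\]
Then
\begin{align}
\I(x,y)&=2^k\sum_{|T|\ge k}\psi_k(|T|)\,\|\Phi(\chi_T)\|^2,\label{sq1}\\
\Sk(x,y)&=2^k\sum_{|T|\ge k}\binom{|T|}k\|\Phi(\chi_T)\|^2,\label{sq2}\\
K^y(x,x)&=4^k\sum_{|T|\ge k}\psi_k(|T|)^2\,\|\Phi(\chi_T)\|^2.\label{sq3}
\end{align}
\end{theorem}

\begin{proof}
For $G\subset[n]$ let $p_G=(y_G,x_{G^c})$ and $f(G)=\I_G(x,y)$. By (a) and (b), $\I(p_G,p_H)=f(G\triangle H)$. Since $\chi_T=2^{-n}\sum_G(-1)^{|G\cap T|}\delta_{p_G}$, orthogonality of the characters gives $\I(\chi_T,\chi_{T'})=0$ for $T\ne T'$, and
\[
\I(\chi_T,\chi_T)=\hat f(T):=2^{-n}\sum_G(-1)^{|G\cap T|}f(G).
\]
So the vectors $\Phi(\chi_T)$, $|T|\ge k$, are orthogonal, with $\|\Phi(\chi_T)\|^2=(-1)^k\hat f(T)$.

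By Fourier inversion and the identity $(-1)^{|G\cap T|}=\sum_{H\subset G\cap T}(-2)^{|H|}$,
\[
f(G)=\sum_{H\subset G}(-2)^{|H|}\sum_{T\supset H}\hat f(T).
\]
By (c), $f(G)=0$ for $|G|<k$. Induction on $|H|$ shows that the inner sum vanishes for $|H|<k$. Dropping these terms, we get
\[
f(G)=\sum_{|T|\ge k}\hat f(T)\sum_{H\subset G\cap T,\ |H|\ge k}(-2)^{|H|}=2^k\sum_{|T|\ge k}\psi_k(|G\cap T|)\,\|\Phi(\chi_T)\|^2.
\]
The choice $G=[n]$ gives Equation \eqref{sq1}. If $|G|=k$, then $\psi_k(|G\cap T|)$ is $1$ for $G\subset T$ and $0$ otherwise, and summing over $G$ gives Equation \eqref{sq2}.

Writing $\delta_{y_i}=\frac12(\delta_{x_i}+\delta_{y_i})-\frac12(\delta_{x_i}-\delta_{y_i})$, we find $d_F[x,y]=(-2)^{|F|}\sum_{T\supset F}(-1)^{|T|}\chi_T$. Therefore
\[
\mu_k^n[x,y]=(-2)^k\sum_{|T|\ge k}(-1)^{|T|}\psi_k(|T|)\chi_T,
\]
and Equation \eqref{sq3} follows from the orthogonality.
\end{proof}

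\begin{corollary}\label{comparison}
Every admissible kernel of order $k\ge0$ satisfies
\begin{equation}\label{upper}
|\I(x,y)|\le\Sk(x,y),\qquad \|\Phi(\mu_k^n[x,y])\|^2\le2^k\binom nk\Sk(x,y).
\end{equation}
If $2\le k\le n$, then also
\begin{gather}
B_{n,k}\,\Sk\le\I\le\Sk,\label{twosided}\\
2^k\,\I(x,y)\le K^y(x,x)\le2^k\binom nk\I(x,y),\label{diagonal}
\end{gather}
and neither constant in Equation \eqref{twosided} can be improved.
\end{corollary}

\begin{proof}
The inequalities follow by comparing the coefficients in Theorem \ref{squares} with the help of Lemma \ref{psi}. For Equation \eqref{diagonal}, note that $\psi_k(|T|)$ is a positive integer not exceeding $\binom nk$.

For optimality, take $X_i=\{0,1\}$ and $k\le m\le n$. Let $\I(x,y)=\psi_k(h)$, where $h$ is the number of $i\le m$ with $x_i\ne y_i$. Properties (a)--(c) are clear, and
\[
(-2)^k\I(x,y)=\prod_{i\le m}(-1)^{x_i}\prod_{i\le m}(-1)^{y_i}-\sum_{F\subset[m],\ |F|<k}(-2)^{|F|}\prod_{i\in F}|x_i-y_i|.
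\]
The first term is positive definite and the others have zero energy on $\Md_k(\X_n)$, so (d) holds. At two opposite vertices, $\I=\psi_k(m)$ and $\Sk=\binom mk$. Now take $m=n$ and $m=k$.
\end{proof}

For example, $B_{n,2}=\lfloor n/2\rfloor/\binom n2$ and $B_{n,n-1}=(n-2)/n$. So the lower constant $k/n$, which is valid for radial kernels \citep[Corollary 11]{G24b}, does not extend to all admissible kernels. This answers a question raised after Theorem 36 of that paper.

\section{The Kernel Mean Embedding for PDI$_k$ kernels}\label{embedding}

The proof uses conditional distributions, so we work in two settings. In the \emph{continuous setting}, the $X_i$ are Hausdorff spaces, $\I$ is continuous and the measures are Radon. In the \emph{Borel setting}, the $X_i$ are standard Borel spaces, $\I$ is Borel, $\Hs$ is separable and $\Mc_k$ refers to finite signed Borel measures. In the latter, $x\mapsto\Phi(R_z\delta_x)$ is weakly Borel, hence Borel. Since $\Phi(\sum_jc_j\delta_{p_j})=\sum_jc_j\Phi(R_z\delta_{p_j})$ on $\Md_k(\X_n)$, all the vector valued integrands below are jointly measurable.

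We begin with a condition under which the base point can be moved.

\begin{lemma}\label{basepoint}
In either setting, let $\I$ be admissible of order $k\ge0$, let $\mu\in\Mc_k(\X_n)$ and let $z,z'\in\X_n$. If $\sqrt{\Sk(\cdot,\zeta)}\in L^1(|\mu|)$ for every $\zeta\in\Box(z,z')$, then $K^z_\mu$ and $K^{z'}_\mu$ exist and are equal.
\end{lemma}

\begin{proof}
Existence follows from Equation \eqref{upper}. The measure $\delta_x-\mu_k^n[x,z]$ is a linear combination, with constant coefficients, of the point masses at $(x_F,z_{F^c})$, $|F|<k$. Applying $R_{z'}$, we see that $\mu_k^n[x,z']-\mu_k^n[x,z]$ is the same combination of the measures $\mu_k^n[(x_F,z_{F^c}),z']$. Each of these depends on fewer than $k$ coordinates of $x$. By Equations \eqref{cancel} and \eqref{upper}, it is enough to show that $\sqrt{\Sk(p,z')}$ is integrable in $x$, where $p=(x_F,z_{F^c})$.

Let $|H|=k$. In the product $\bigtimes_{i\in H}(\delta_{p_i}-\delta_{z'_i})$, write each factor with $i\notin F$ as $(\delta_{x_i}-\delta_{z'_i})-(\delta_{x_i}-\delta_{z_i})$ and expand. This gives at most $2^k$ terms $\pm\bigtimes_{i\in H}(\delta_{x_i}-\delta_{\zeta_i})$ with $\zeta\in\Box(z,z')$. By Equation \eqref{face} and the triangle inequality,
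\[
\sqrt{\I_H(p,z')}\le2^k\max_{\zeta\in\Box(z,z')}\sqrt{\Sk(x,\zeta)},
\]
which is integrable.
\end{proof}

The next inequality takes the place of the FIP condition. It is a vector form of $s^2\le(s-t)^2+2|st|$. That such a form should exist is suggested by the theorem of \citet{Calderon} that nonnegative biquadratic forms in $2$ and $m$ variables are sums of squares, but the proof is direct.

\begin{lemma}\label{four}
Let $a,a',b,b'$ be vectors in a real Hilbert space with $\ip ab=\ip{a'}{b'}$, and put $A=a-a'$ and $B=b'-b$. Then
\[
\max\big(|\ip a{b'}|,\ |\ip{a'}b|\big)\le\tfrac32\big(\|a\|\|b\|+\|A\|\|B\|\big).
\]
\end{lemma}

\begin{proof}
The number $\ip a{b'}-\ip ab$ equals $\ip aB$. By the hypothesis it also equals $\ip A{b'}=\ip Ab+\ip AB$. Hence
\[
|\ip a{b'}|\le\|a\|\|b\|+\|A\|\|B\|+\min\big(\|a\|\|B\|,\ \|A\|\|b\|\big).
\]
The minimum is at most $(\|a\|\|b\|\|A\|\|B\|)^{1/2}\le\frac12(\|a\|\|b\|+\|A\|\|B\|)$. Exchanging $(a,a')$ with $(b,b')$ gives the other bound.
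\end{proof}

We now prove the identity under hypotheses that pass to marginal and conditional distributions.

\begin{proposition}\label{technical}
In either setting, let $\I$ be admissible of order $k\ge0$, let $o\in\X_n$, and put
\[
N(x,y)=\sum_{F\subset[n]}\sqrt{\Sk\big(x,(y_F,o_{F^c})\big)}.
\]
Let $P$ and $Q$ be probabilities on $\X_n$ such that
\begin{enumerate}
\item[$(H1)$] $\Sk\in L^1(P\times Q)$;
\item[$(H2)$] $N(\cdot,y)\in L^1(P)$ for $Q$-almost every $y$, and $N(\cdot,x)\in L^1(Q)$ for $P$-almost every $x$.
\end{enumerate}
If $\mu,\nu\in\Mc_k(\X_n)$ satisfy $|\mu|\le P$ and $|\nu|\le Q$, then
\[
(-1)^k\iint\I\,d\mu\,d\nu=\ip{K^o_\mu}{K^o_\nu}.
\]
\end{proposition}

\begin{proof}
Both sides exist by Equation \eqref{upper}, since $\sqrt{\Sk(x,o)}\le N(x,y)$. By Lemma \ref{standard} we may work in the Borel setting. If $k>n$, both sides are zero. If $k=0$, then $\mu_0^n[x,o]=\delta_x$ and $K^o=\I$, so the identity holds. These cases include $n=0$. We argue by induction on $n$, for all $k$ at once, and assume $1\le k\le n$.

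Write $x=(u,s)$, $y=(w,t)$ and $o=(o',e)$, with $u,w,o'\in\X_{n-1}$ and $s,t,e\in X_n$.

\medskip\noindent\emph{Step 1: splitting the kernel.} Define
\[
\I^0(u,w)=\I\big((u,e),(w,e)\big),\qquad \I^{s,t}(u,w)=\I(x,y)-\I^0(u,w).
\]
By (a) and (b), $\I^{s,t}=\I^{t,s}$ and
\[
\I^{s,t}(\xi,\eta)=-\tfrac12\,\I\big(\xi\times(\delta_s-\delta_t),\ \eta\times(\delta_s-\delta_t)\big).
\]
These are slices of the kind considered in \citet[Lemma 32]{G24b}. On $\X_{n-1}$, the kernel $\I^0$ is admissible of order $k$ and $\I^{s,t}$ is admissible of order $k-1$. Indeed, (a)--(c) are read off from the definitions, and (d) holds with the respective feature maps
\begin{equation}\label{slices}
\xi\mapsto\Phi(\xi\times\delta_e),\qquad \xi\mapsto2^{-1/2}\,\Phi\big(\xi\times(\delta_s-\delta_t)\big).
\end{equation}
Let $\Sk^0,N^0$ and $\Sk^{s,t},N^{s,t}$ be the functions attached to these kernels and to the point $o'$. Separating the sets $F$ that contain $n$ from the others gives
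\begin{equation}\label{splitS}
\Sk(x,y)=\Sk^0(u,w)+\Sk^{s,t}(u,w).
\end{equation}
Both terms are nonnegative. Hence $N^0(u,w)$ and $N^{s,t}(u,w)$ are at most $N(x,y)$, while $N^0(w,u)$ and $N^{s,t}(w,u)$ are at most $N(y,x)$.

\medskip\noindent\emph{Step 2: splitting the measures.} A bar on a measure denotes its marginal on $\X_{n-1}$. Disintegrate over the last coordinate:
\[
P=\int(P^s\times\delta_s)\,dP_n(s),\qquad Q=\int(Q^t\times\delta_t)\,dQ_n(t).
\]
Write $\mu=hP$ with $|h|\le1$, put $\mu^s=h(\cdot,s)P^s$, and define $\nu^t$ in the same way. Clearly $\bar\mu,\bar\nu\in\Mc_k(\X_{n-1})$. If $F\subset[n-1]$ and $|F|<k-1$, the marginal of $\mu$ on $\X_{F\cup\{n\}}$ vanishes. Testing on a countable algebra that generates the Borel sets of $\X_F$, we conclude that $\mu^s\in\Mc_{k-1}(\X_{n-1})$ for almost every $s$. The same holds for $\nu^t$.

By Step 1 and Tonelli's theorem, $(H1)$ and $(H2)$ hold for $(\I^0,\bar P,\bar Q)$, and they hold for $(\I^{s,t},P^s,Q^t)$ for $P_n\times Q_n$-almost every $(s,t)$.

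\medskip\noindent\emph{Step 3: using the induction hypothesis.} Put
\[
\sigma=\delta_s-\delta_e,\qquad\tau=\delta_t-\delta_e,\qquad r(u)=\mu_{k-1}^{n-1}[u,o'],\qquad r_0(u)=\mu_k^{n-1}[u,o'].
\]
By Equation \eqref{differences},
\begin{equation}\label{splitmu}
\mu_k^n[x,o]=r_0(u)\times\delta_e+r(u)\times\sigma,\qquad r(u)=r_0(u)+\sum_{F\subset[n-1],\ |F|=k-1}d_F[u,o'].
\end{equation}
Let $\xi(u)$ be either $r(u)$ or one of the measures $d_F[u,o']$ in the last sum. Equations \eqref{upper} and \eqref{face}, applied to $\I^{s,c}$, and Equation \eqref{splitS} give
\[
\big\|\Phi\big(\xi(u)\times(\delta_s-\delta_c)\big)\big\|\le C\sqrt{\Sk\big(x,(o',c)\big)},\qquad c\in X_n.
\]
Take $c=e$ and $c=t$, and note that $\tau=\sigma-(\delta_s-\delta_t)$. Together with the same argument for $y$, this yields
\begin{equation}\label{bounds}
\begin{aligned}
\|\Phi(\xi(u)\times\sigma)\|&\le C\sqrt{\Sk(x,o)},&\qquad\|\Phi(\xi(u)\times\tau)\|&\le CN(x,y),\\
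\|\Phi(\xi(w)\times\tau)\|&\le C\sqrt{\Sk(y,o)},&\|\Phi(\xi(w)\times\sigma)\|&\le CN(y,x).
\end{aligned}
\end{equation}
So the following Bochner integrals exist for almost every $(s,t)$:
\begin{align*}
a(s)&=\int\Phi(r(u)\times\sigma)\,d\mu^s(u),&a'(s,t)&=\int\Phi(r(u)\times\tau)\,d\mu^s(u),\\
b(t)&=\int\Phi(r(w)\times\tau)\,d\nu^t(w),&b'(s,t)&=\int\Phi(r(w)\times\sigma)\,d\nu^t(w).
\end{align*}
Moreover, $\|a\|\in L^1(P_n)$ and $\|b\|\in L^1(Q_n)$. The kernel means of $\bar\mu$ and $\bar\nu$ for $\I^0$ at $o'$ are
\[
a_0=\int\Phi(r_0(u)\times\delta_e)\,d\bar\mu(u),\qquad b_0=\int\Phi(r_0(w)\times\delta_e)\,d\bar\nu(w),
\]
and by Equation \eqref{splitmu},
\begin{equation}\label{means}
K^o_\mu=a_0+\int a\,dP_n,\qquad K^o_\nu=b_0+\int b\,dQ_n.
\end{equation}
Put $A=a-a'$ and $B=b'-b$. Since $\sigma-\tau=\delta_s-\delta_t$, Equation \eqref{slices} shows that the kernel means of $\mu^s$ and $\nu^t$ for $\I^{s,t}$ at $o'$ are $2^{-1/2}A$ and $2^{-1/2}B$. Both $|\I^0|$ and $|\I^{s,t}|$ are bounded by $\Sk(x,y)$, so we may integrate them separately. Fubini's theorem and the induction hypothesis give
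\begin{equation}\label{afterinduction}
(-1)^k\iint\I\,d\mu\,d\nu=\ip{a_0}{b_0}-\frac12\iint\ip AB\,dP_n\,dQ_n.
\end{equation}

\medskip\noindent\emph{Step 4: integrability of the separate terms.} Fix $(s,t)$ outside a null set. For $Q^t$-almost every $w$ we have $N^{s,t}(\cdot,w)\in L^1(P^s)$. Lemma \ref{basepoint}, applied to $\I^{s,t}$, then moves the base point from $o'$ to $w$:
\[
A(s,t)=\int\Phi\big(\mu_{k-1}^{n-1}[u,w]\times(\delta_s-\delta_t)\big)\,d\mu^s(u).
\]
By Equation \eqref{upper} and the Cauchy--Schwarz inequality, $\|A(s,t)\|^2\le C\int\Sk^{s,t}(u,w)\,dP^s(u)$. Integrating in $w$, and then in $(s,t)$, we get
\[
\iint\|A\|^2\,dP_n\,dQ_n\le C\iint\Sk\,dP\,dQ<\infty.
\]
The same holds for $B$. Thus $\|A\|\|B\|$ and $\|a\|\|b\|$ are both in $L^1(P_n\times Q_n)$.

Integrating Equation \eqref{swap} against $\mu^s\times\nu^t$ gives $\ip ab=\ip{a'}{b'}$. Consequently
\begin{equation}\label{three}
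\ip AB=\ip a{b'}+\ip{a'}b-2\ip ab,
\end{equation}
and by Lemma \ref{four} each of the three terms is in $L^1(P_n\times Q_n)$. We may therefore integrate each of them in the order we prefer.

\medskip\noindent\emph{Step 5: computing the terms.} For $P_n$-almost every $s$ there is a point $x$ with last coordinate $s$ and $N(\cdot,x)\in L^1(Q)$. Fix such an $s$. By Equation \eqref{bounds}, the functions $\Phi(r(w)\times\sigma)$ and $\Phi(d_F[w,o']\times\sigma)$, $|F|=k-1$, are $Q$-integrable in $y$. The latter depend on $k-1$ coordinates of $y$, so Equations \eqref{cancel} and \eqref{splitmu} give
\[
\int b'(s,t)\,dQ_n(t)=\int\Phi(r(w)\times\sigma)\,d\nu(y)=\int\Phi(r_0(w)\times\sigma)\,d\nu(y).
\]
As $\sigma+2\delta_e=\delta_s+\delta_e$, Equation \eqref{orth} shows that $\Phi(r_0(w)\times\sigma)+2\Phi(r_0(w)\times\delta_e)$ is orthogonal to every $\Phi(r(u)\times\sigma)$, and hence to $a(s)$. This proves the first of the following identities, and the second is symmetric:
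\[
\int\ip a{b'}\,dQ_n(t)=-2\ip{a(s)}{b_0},\qquad\int\ip{a'}b\,dP_n(s)=-2\ip{a_0}{b(t)}.
\]
Inserting them in Equations \eqref{three} and \eqref{afterinduction}, we obtain
\[
(-1)^k\iint\I\,d\mu\,d\nu=\Big\langle a_0+\int a\,dP_n,\ b_0+\int b\,dQ_n\Big\rangle.
\]
By Equation \eqref{means}, this is $\ip{K^o_\mu}{K^o_\nu}$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
Let $2\le k\le n$, let $X_1,\dots,X_n$ be Hausdorff spaces and let $\I$ be a continuous admissible kernel of order $k$ on $\X_n$. Consider the vector space
\[
\D_k[\I]=\big\{\mu\in\Mc_k(\X_n):\ \sqrt{\I(\cdot,z)}\in L^1(|\mu|)\text{ for every }z\in\X_n\big\}.
\]
\begin{enumerate}
\item[$(i)$] A measure $\mu\in\Mc_k(\X_n)$ belongs to $\D_k[\I]$ if and only if $K^z_\mu$ exists for every $z$. In that case $K_\mu:=K^z_\mu\in\Hs$ does not depend on $z$. The map $\mu\mapsto K_\mu$ is linear and extends $\Phi$.
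\item[$(ii)$] If $\mu,\nu\in\D_k[\I]$ and $\I\in L^1(|\mu|\times|\nu|)$, then for every $z\in\X_n$
\[
(-1)^k\int_{\X_n}\int_{\X_n}\I\,d\mu\,d\nu=\int_{\X_n}\int_{\X_n}K^z\,d\mu\,d\nu=\ip{K_\mu}{K_\nu}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By Equation \eqref{twosided}, $\I$ is nonnegative and comparable with $\Sk$. The set $\D_k[\I]$ is a vector space because $|\mu+\nu|\le|\mu|+|\nu|$. In $(i)$, the equivalence follows from Equation \eqref{diagonal} and the independence of $z$ from Lemma \ref{basepoint}. For $\xi\in\Md_k(\X_n)$ we have $K^z_\xi=\Phi(R_z\xi)=\Phi(\xi)$.

In $(ii)$ we may assume, by scaling, that $P=|\mu|$ and $Q=|\nu|$ are probabilities. Since $\Sk\le\I/B_{n,k}$, condition $(H1)$ holds, and $(H2)$ holds with $o=z$ for all $x$ and $y$. Proposition \ref{technical} gives the result.
\end{proof}

Theorem \ref{main} contains Theorems 24 and 39 of \citet{G24b}. Under their hypotheses $\I$ is FIP with respect to $\rho=|\mu|+|\nu|$, and two of the conditions this includes are $\I\in L^1(\rho\times\rho)$ and $\I(\cdot,z)\in L^1(\rho)$ for all $z$. In place of one semi-inner product for each delimiting probability, we now have the single semi-inner product $\ip{K_\mu}{K_\nu}$ on $\D_k[\I]$.

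Both parts go beyond the FIP class. For $(i)$, take $k=n$, $\I=\prod_i|x_i-y_i|$ on $\R^n$ and $\mu=(\lambda-\delta_0)\times\bigtimes_{i\ge2}(\delta_1-\delta_0)$, with $\lambda$ the Cauchy law. Then $\mu\in\D_n[\I]$, although $\I\notin L^1(|\mu|\times|\mu|)$. For $(ii)$, the next example shows that the terms of $K^z$ need not be separately integrable.

\begin{example}\label{lacunary}
On $\R^3$ let
\[
\I(x,y)=\int_0^\infty\prod_{i=1}^3\big(1-e^{-r|x_i-y_i|}\big)\,r^{-3/2}\,dr.
\]
This continuous kernel is a mixture of Kronecker products of three CND kernels vanishing on the diagonal, so it is admissible of order $3$. With $d=\min_i|x_i-y_i|$, the product lies between $(1-e^{-rd})^3$ and $1-e^{-rd}$. Hence $\I(x,y)$ lies between two positive multiples of $\sqrt d$. Put $p_m=2^{-m^2}$, $T_m=p_m^{-4}$, $\omega_c=\bigtimes_{i}(\delta_{c_i+1}-\delta_{c_i})$ and
\[
\mu=\sum_{m\ge1}p_m\big(\omega_{(T_m,T_m,0)}+\omega_{(T_m,0,T_m)}\big)\in\Mc_3(\R^3).
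\]
Call the sixteen atoms of the $m$-th term the atoms of level $m$. Every atom has a coordinate in $\{0,1\}$. So each $\I(\cdot,z)$ is bounded on the atoms, and $\mu\in\D_3[\I]$. For the same reason, $\I=O(p_l^{-2})$ between atoms of levels $l<m$. Between atoms of the same level $\I=O(1)$, because their first coordinates differ by at most $1$. Since $\sum_{l<m}p_m/p_l<\infty$, we have $\I\in L^1(|\mu|\times|\mu|)$, and Theorem \ref{main} applies.

On the other hand, $\I(x,(0,y_2,y_3))$ is one of the terms of $K^0(x,y)$. At $x=(T_m,T_m,0)$ and $y=(T_m,0,T_m)$ it is a fixed positive multiple of $p_m^{-2}$, and this pair has mass $p_m^2$. So this term is not in $L^1(|\mu|\times|\mu|)$, and the FIP condition fails.
\end{example}

\subsection{Integrability restrictions on the energy alone}\label{restrictions}

If $\I\in L^1(P\times P)$, then Fubini's theorem already provides the half moment at $P$-almost every base point. In this subsection we give three situations where nothing more is needed. The first rests on an inequality for three points.

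\begin{lemma}\label{threepoints}
Let $\I$ be admissible of order $2$ and let $|F|=2$. For all $x,y,z\in\X_n$ and $\zeta\in\Box(y,z)$,
\[
\I_F(x,\zeta)\le2\,\I_F(x,y)+2\,\I_F(x,z)+3\,\I_F(y,z).
\]
\end{lemma}

\begin{proof}
This is clear if $\zeta_F=y_F$ or $\zeta_F=z_F$. Otherwise write $F=\{i,j\}$ with $\zeta_i=y_i$ and $\zeta_j=z_j$. Freeze the coordinates outside $F$ and omit them from the notation. Put
\[
\alpha=\delta_{x_i}-\delta_{y_i},\quad\alpha'=\delta_{x_i}-\delta_{z_i},\quad\beta=\delta_{x_j}-\delta_{y_j},\quad\beta'=\delta_{x_j}-\delta_{z_j}.
\]
Let $p,q,r,c,c'$ be the images under $\Phi$ of
\[
\alpha\times\beta,\qquad\alpha'\times\beta',\qquad(\alpha-\alpha')\times(\beta-\beta'),\qquad\alpha\times\beta',\qquad\alpha'\times\beta.
\]
Then $c+c'=p+q-r$, and $\ip c{c'}=\ip pq$ by Equation \eqref{swap}. Hence
\[
\|c\|^2+\|c'\|^2=\|p\|^2+\|q\|^2+\|r\|^2-2\ip{p+q}r\le2\|p\|^2+2\|q\|^2+3\|r\|^2,
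\]
and Equation \eqref{face} gives the claim.
\end{proof}

We call $\I$ \emph{radial} if $\I(x,y)=g(\gamma_1(x_1,y_1),\dots,\gamma_n(x_n,y_n))$, where the $\gamma_i$ are continuous CND kernels vanishing on the diagonal and $g:[0,\infty)^n\to[0,\infty)$ is as follows. It is continuous and nondecreasing in each variable, it vanishes at points with fewer than $k$ nonzero entries, and $g(\|x_1-y_1\|^2,\dots,\|x_n-y_n\|^2)$ is PDI$_k$ on $(\R^d)^n$ for every $d$. These functions are described by \citet{G24a} as Bernstein functions of order $k$. The choice $g(t)=t_1\cdots t_n$ gives the kernels of distance multivariance.

\begin{theorem}\label{energy}
Let $2\le k\le n$, let $\I$ be a continuous admissible kernel of order $k$ and let $P$ be a Radon probability with $\I\in L^1(P\times P)$. Assume one of the following:
\begin{enumerate}
\item[$(i)$] $k=2$;
\item[$(ii)$] $P$ has the same null sets as a product of Radon probabilities on the $X_i$;
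\item[$(iii)$] $\I$ is radial.
\end{enumerate}
Then, for $P$-almost every $z$, Equation \eqref{objective} holds for all $\mu,\nu\in\Mc_k(\X_n)$ such that $|\mu|+|\nu|$ is bounded by a multiple of $P$. In particular, in cases $(i)$ and $(iii)$,
\[
(-1)^k\iint\I\,d\mu\,d\mu\ge0\qquad\text{for every }\mu\in\Mc_k(\X_n)\text{ with }\I\in L^1(|\mu|\times|\mu|).
\]
\end{theorem}

\begin{proof}
We may assume $|\mu|,|\nu|\le P$. The function $z\mapsto\int\sqrt{\I(x,z)}\,dP(x)$ is lower semicontinuous, so the set $G$ where it is finite is Borel. By Fubini's theorem $P(G)=1$. By Equation \eqref{twosided}, condition $(H1)$ holds with $Q=P$, and $(H2)$ holds with $o=z$ as soon as $\Box(y,z)\subset G$ for $P$-almost every $y$.

In case $(i)$, Lemma \ref{threepoints} and Equation \eqref{twosided} show that $\Box(y,z)\subset G$ for all $y,z\in G$. So Proposition \ref{technical} applies at every $z\in G$.

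In case $(ii)$, let $\rho$ be the product probability. If $y$ and $z$ are independent with law $\rho$, then each $(y_F,z_{F^c})$ has law $\rho$ and lies in $G$ almost surely. By Fubini's theorem, Proposition \ref{technical} applies at $P$-almost every $z$.

In case $(iii)$ we use the classical approximation $\gamma_i^\varepsilon=(1-e^{-\varepsilon\gamma_i})/\varepsilon$. This is a bounded CND kernel vanishing on the diagonal, so on each finite set it is a squared Euclidean distance \citep[Chapter 3]{BCR}. Hence $\I^\varepsilon=g(\gamma_1^\varepsilon,\dots,\gamma_n^\varepsilon)$ is bounded, continuous and admissible. Also $0\le\I^\varepsilon\le\I$, and $\I^\varepsilon\to\I$ pointwise as $\varepsilon\to0$. Fix $z\in G$ and let $K^{z,\varepsilon}$ be the positive definite kernel of $\I^\varepsilon$. Then $K^{z,\varepsilon}\to K^z$ pointwise, and by Equation \eqref{diagonal}
\[
|K^{z,\varepsilon}(x,y)|\le C\sqrt{\I(x,z)}\sqrt{\I(y,z)}.
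\]
Apply Theorem \ref{main} to $\I^\varepsilon$ and pass to the limit by dominated convergence.

For the last assertion, take $P$ proportional to $|\mu|$.
\end{proof}

For independence tests, the integrals over partitions turn out to be controlled by a single one. For a partition $\pi$ of $[n]$, write $P_\pi=\bigtimes_{F\in\pi}P_F$, where $P_F$ is the marginal on $\X_F$.

\begin{corollary}\label{independence}
Let $n\ge2$, let $\I$ be a continuous admissible kernel of order $2$ and let $P$ be a Radon probability. For all partitions $\pi$ and $\pi'$,
\[
\iint\I\,dP_\pi\,dP_{\pi'}\le\frac{31}{B_{n,2}}\iint\I\,dP\,dP.
\]
If the right side is finite and $\mu=P-\bigtimes_iP_i$, then $\iint\I\,d\mu\,d\mu$ converges absolutely and equals $\|K^z_\mu\|^2$ for $P$-almost every $z$.
\end{corollary}

\begin{proof}
Let $F=\{i,j\}$ and $E=\iint\I_F\,dP\,dP$. The marginal of $P_\pi$ on $\X_F$ is either $P_F$ or $P_i\times P_j$. Integrate Lemma \ref{threepoints} with $\zeta_F=(y_i,z_j)$, with $x,y,z$ independent, and with $y$ and $z$ of law $P$. If $x_F$ has law $P_F$, we get
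\[
\iint\I_F\,dP_F\,d(P_i\times P_j)\le7E.
\]
If $x_F$ has law $P_i\times P_j$, we then get
\[
\iint\I_F\,d(P_i\times P_j)\,d(P_i\times P_j)\le4\cdot7E+3E=31E.
\]
Summing over $F$ and using Equation \eqref{twosided} proves the inequality. The last assertion is Theorem \ref{energy}$(i)$ for the probability $\frac12(P+\bigtimes_iP_i)$.
\end{proof}

No such inequality holds in order $3$. Let $\I=\prod_i|x_i-y_i|$ on $\R^3$, and let $P$ be the average of the Cauchy laws on the three coordinate axes. Any two points of the axes share a zero coordinate, so $P$ has energy $0$. The product of its marginals has infinite energy.

\section{Discussion and Future Work}\label{discussion}

\textbf{Finite energy in higher order.} The hypotheses of Theorem \ref{main} cannot be weakened as long as Equation \eqref{objective} is required at every base point, with absolutely convergent integrals on both sides. One may instead ask for it at almost every base point, assuming only $\I\in L^1(|\mu|\times|\mu|)$ and $\nu=\mu$. Theorem \ref{energy} settles this for $k=2$, for $|\mu|$ equivalent to a product measure, and for radial kernels. We do not know the answer for an arbitrary measure and an arbitrary admissible kernel of order $k\ge3$. We have also not considered kernel means that exist only as Pettis integrals.

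\textbf{Complete symmetry.} Like \citet[Theorem 39]{G24b}, we assume property (b) when $k<n$. In Proposition \ref{technical} it makes the slice $\I^0$ independent of the frozen coordinate. It would be of interest to know whether $n$-symmetry alone is enough.

\appendix

\section{Reduction to standard Borel spaces}\label{reduction}

Conditional distributions are available on standard Borel spaces. The following lemma shows that restricting to such spaces loses no generality.

\begin{lemma}\label{standard}
If Proposition \ref{technical} holds in the Borel setting, then it holds in the continuous setting.
\end{lemma}

\begin{proof}
As $P$ and $Q$ are Radon, there are compact sets $L_{i,1}\subset L_{i,2}\subset\dots\subset X_i$, with $o_i\in L_{i,1}$, such that the products $L_m=\prod_iL_{i,m}$ satisfy $P(L_m)\to1$ and $Q(L_m)\to1$. Put $Y_i=\bigcup_mL_{i,m}$ and restrict everything to $Y=\prod_iY_i=\bigcup_mL_m$. This replaces $\Hs$ by the closed span of the vectors $\Phi(\mu_k^n[x,o])$, $x\in Y$. They form a continuous image of a $\sigma$-compact set, so this space is separable.

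For $s\in Y_i$, let $x^{i,s}$ be the point $x$ with its $i$-th coordinate replaced by $s$. Let $\theta_i(s)\in\prod_mC(L_m\times L_m)$ be the sequence of restrictions of the function $(x,y)\mapsto\I(x^{i,s},y)$. With the uniform norm on each factor, $\theta_i$ is continuous, because $\I$ is continuous and $L_m$ is compact. Thus $Z_i=\theta_i(Y_i)$ is $\sigma$-compact and metrizable. It is an $F_\sigma$ subset of its separable completion, and hence a standard Borel space. Let $\theta=(\theta_1,\dots,\theta_n):Y\to Z=\prod_iZ_i$.

If $\theta_i(s)=\theta_i(s')$, then $s$ can be replaced by $s'$ in either argument of $\I$ on $Y\times Y$. Hence $\I(x,y)=\tilde\I(\theta x,\theta y)$ for a kernel $\tilde\I$ on $Z$. The restriction of $\theta\times\theta$ to the compact set $L_m\times L_m$ is a quotient map onto its image. So $\tilde\I$ is continuous on each of these compact images, and therefore Borel. It is admissible, since choosing one point in each fibre of each $\theta_i$ identifies it with the restriction of $\I$ to a product set.

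Taking images under $\theta$ maps $\Md_k(Y)$ onto $\Md_k(Z)$, preserves the bilinear form, and sends $\mu_k^n[x,o]$ to $\mu_k^n[\theta x,\theta o]$. It therefore identifies the two Hilbert spaces. The functions $\Sk$ and $N$ also factor through $\theta\times\theta$. Consequently the images of $P,Q,\mu,\nu$ satisfy the hypotheses of Proposition \ref{technical} for $\tilde\I$ and $\theta o$, and both sides of its conclusion are unchanged.
\end{proof}

\end{document}
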